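# Incentive Aware Regulation Beyond Credal Sets: A Volume Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI regulations usually ask a model to meet several criteria at once. Singh et al. (2026) showed that licenses based on one piece of evidence can deter exactly the non-compliant providers only if these providers form a credal set, and checklists typically fail this condition. We determine the price of that failure. Suppose the regulator audits $n\ge2$ independent samples, offers $k$ licenses, and deters every non-compliant provider. For a regular checklist in which up to $d\ge2$ independent criteria bind together, the smallest margin of compliance that guarantees entry is $\exp(-\Theta(nk^{1/d}))$. For two criteria the exponent is $(\pi/\sqrt2+o(1))\,n\sqrt k$. The impossibility half follows from a new volume law: in logarithmic coordinates, the set on which a polynomial is positive in just one orthant has volume at most a constant times that of its Newton polytope. The optimal licenses for two criteria come from Harnack curves and optimal transport. As a consequence, the threshold degree of the intersection of two majorities on $N$ bits is $(\sqrt2/\pi+o(1))\log N$.

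## 1 Introduction

A model deployed in a high-stakes domain is rarely judged by one number. It must be accurate on every subgroup, treat groups alike, and pass several robustness checks. A provider who fails any item on such a *checklist* is non-compliant. The regulator sees only a finite sample of the model's behaviour, while the provider knows much more.

Singh et al. (2026) model this situation as mechanism design. A provider pays an entry fee and chooses a license whose value depends on the evidence. The regulator aims for the *perfect market outcome* (PMO), in which entry is profitable for exactly the compliant providers. With one draw of evidence, they prove that PMO is achievable if and only if the non-compliant distributions form a closed convex set, that is, a *credal set*. They note that checklists, worst-group accuracy and subgroup fairness generally violate this condition, and they leave the resulting trade-offs as the main open challenge.

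The regulator has two resources with which to respond. A larger audit reduces statistical uncertainty. A larger menu reduces information asymmetry, since choosing among $k$ licenses discloses up to $\log_2k$ bits. We ask: *how close to PMO can a regulator get with $n$ samples and $k$ licenses?* We keep deterrence exact, and measure the loss by the smallest margin of compliance $\varepsilon^*(n,k)$ that guarantees a profit. Our main result (Theorem 3.3) is

$$\log\frac1{\varepsilon^*(n,k)}\asymp n\,k^{1/d},$$

where $d\ge2$ is the number of independent criteria that can bind together. If $d\le1$, a single license achieves PMO.

**Our Contributions.** We find the optimal trade-off between audit size, menu size and exclusion for every regular checklist, with the exact asymptotic constant for two criteria. The main tool (Theorem 3.4) is a counterpart, in every dimension, of the Passare–Rullgård bound on the area of a plane amoeba. We also construct licenses that attain the trade-off. The same arguments give the exact asymptotics in a problem of Minsky and Papert (1969), for which the order of growth was known.

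## 2 Preliminaries

This section fixes the model and recalls the background on polynomials. Logarithms are natural, $|\cdot|$ denotes the Lebesgue measure of a set, and exponentials and products of vectors are taken coordinatewise.

**Notation and problem formulation:** A provider's type is a distribution $P$ on an evidence space $\mathcal Z$. Types range over a convex set of distributions, for instance all of $\Delta(\mathcal Z)$. The entry fee $C$ and the market cap $R$ satisfy $0<C<R$. An *$n$-sample license* is a measurable map $\phi:\mathcal Z^n\to[0,R]$, with profit

$$V_\phi(P)=\mathbb E_{P^n}[\phi]-C.$$

This includes randomised and sequential audits that stop by time $n$, after averaging over the regulator's randomness. A provider enters if some license on the menu has positive profit. As in Singh et al. (2026), a menu is *obedient* if no non-compliant provider enters. It achieves PMO if, in addition, every compliant provider enters.

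**Checklists:** A checklist consists of continuous scores $h_1,\dots,h_m:\mathcal Z\to[-1,1]$, with the thresholds already subtracted. The *slacks* of a provider are $s_i(P)=\mathbb E_P[h_i]$, and the provider complies if all of them are positive. We write $K\subset[-1,1]^m$ for the convex set of attainable slack vectors.

### 2.1 Licenses and Polynomials

We use two elementary facts (compare McCormack, 2025).

**(P1)** If $P_t$ depends affinely on a vector $t$, then $V_\phi(P_t)$ is a polynomial in $t$ of degree at most $n$.

**(P2)** If $F$ is a polynomial of degree at most $n$ on $\mathbb R^m$, some continuous $n$-sample license has profit $\lambda F(s(P))$ with $\lambda>0$.

For (P2), replace each monomial $y_{i_1}\cdots y_{i_r}$ of $F$ by $h_{i_1}(Z_1)\cdots h_{i_r}(Z_r)$, multiply by a small $\lambda$, and add $C$. Accordingly, we call a polynomial on $\mathbb R^m$ *obedient* if it is nonpositive outside $(0,\infty)^m$.

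### 2.2 Amoebas

The *Newton polytope* $\operatorname{New}(F)$ of a Laurent polynomial $F(z)=\sum_{a\in\mathbb Z^d}c_az^a$ is the convex hull of the exponents $a$ with $c_a\ne0$. The *amoeba* of $F$ is the set of $x\in\mathbb R^d$ such that $F$ has a zero on the torus $\{|z_j|=e^{x_j}\text{ for all }j\}$.

**Theorem 2.1** (Passare and Rullgård, 2004). *If $d=2$ and $F\neq0$, the amoeba of $F$ has area at most $\pi^2|\operatorname{New}(F)|$.*

For $d\ge3$ there is no such bound, since amoebas generally have infinite volume.

## 3 Regulating Checklists

**Definition 3.1** (Exclusion margin). A menu achieves *$\varepsilon$-PMO* if it is obedient and every provider with $\min_is_i(P)\ge\varepsilon$ enters. We let $\varepsilon^*(n,k)$ be the infimum of the $\varepsilon>0$ for which some menu of at most $k$ licenses, each with $n$ samples, achieves $\varepsilon$-PMO.

**Definition 3.2** (Order). Let $O=\overline K\cap[0,\infty)^m$. For $y\in O$, let $I(y)=\{i:y_i=0\}$ be the set of binding criteria. The *rank* of $y$ is the dimension of the span of the coordinates in $I(y)$, viewed as functions on the affine hull of $K$. The *order* $d$ of the checklist is the largest rank. The checklist is *regular* if some provider complies and rank $d$ is attained in the relative interior of $K$. The criteria are *independent* if $0$ is an interior point of $K$ in $\mathbb R^m$, in which case the checklist is regular and $d=m$.

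A satisfiable checklist is regular for almost every choice of thresholds (Appendix A).

**Theorem 3.3.** *Consider a regular checklist of order $d$.*

1. *If $d\le1$, one license with at most $m$ samples achieves PMO.*
2. *If $d\ge2$, there are $c_1,c_2>0$, depending only on the checklist, such that for all $n\ge2$ and $k\ge1$,*
$$c_1\,n\,k^{1/d}\le\log\frac1{\varepsilon^*(n,k)}\le c_2\,n\,k^{1/d}.$$
3. *For two independent criteria, as $n\to\infty$ and uniformly in $k\ge1$,*
$$\log\frac1{\varepsilon^*(n,k)}=\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\,n\sqrt k.$$

The impossibility half rests on a limit to how many providers one license can attract. For a real Laurent polynomial $F$ in $d$ variables, put

$$\mathcal A(F)=\big\{x\in\mathbb R^d:\ F(e^x)>0,\ \ F(\sigma e^x)<0\text{ for all }\sigma\in\{\pm1\}^d\setminus\{(1,\dots,1)\}\big\}.$$

**Theorem 3.4** (Volume law). *For every $d\ge2$ there is a constant $\kappa_d$ such that every real Laurent polynomial in $d$ variables satisfies*

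$$|\mathcal A(F)|\le\kappa_d\,|\operatorname{New}(F)|.$$

*One can take $\kappa_2=\pi^2$. In particular, $|\mathcal A(F)|\le\kappa_dn^d/d!$ for polynomials of degree at most $n$.*

**Interpretation of the volume law.** For independent criteria, describe a provider by the logarithms of its slacks. Reversing the sign of any slack gives a non-compliant provider, whom an obedient license must deter. Theorem 3.4 then says that near the corner the license attracts a set of volume $O(n^d)$, whatever its shape. The providers with margin $\varepsilon$ fill a volume of about $\log^d(1/\varepsilon)$. Covering them requires $kn^d\gtrsim\log^d(1/\varepsilon)$.

**Implications for regulators.** With a bounded audit and a finite menu, PMO is achievable for a regular checklist exactly when $d\le1$. The obstruction is thus a corner of the compliant set, and non-convexity alone does no harm. When there is a corner, the exclusion margin still decays exponentially in the audit size. Evidence and disclosure are substitutes: up to an additive constant, doubling the audit is worth $d$ bits of disclosure. For long checklists, enlarging the audit is therefore far more effective than enlarging the menu.

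## 4 Towards Optimal Regulation Mechanisms

By (P2), it suffices to construct obedient polynomials. The first construction adapts the rational approximations of Newman (1964) and Beigel et al. (1995).

**Proposition 4.1.** *There is $c=c(m)>0$ such that, for every $n\ge2$ and every axis-parallel cube $W\subset\mathbb R^m$ of side $cn$, some obedient polynomial of degree at most $n$ is positive on $e^W$.*

For two criteria the volume law can be met with equality. The simplest example is Heron's polynomial

$$2(y_1+y_2+y_1y_2)-y_1^2-y_2^2-1,$$

which is positive exactly when $\sqrt{y_1},\sqrt{y_2},1$ are the sides of a nondegenerate triangle. This region has logarithmic area $2\pi^2$, the maximum for $n=2$. For large $n$, the maximal area can be given any convex shape.

**Proposition 4.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded open convex set of area $\pi^2/2$, and let $W\subset\Omega$ be compact. For all large even $n$, some obedient polynomial of degree at most $n$ is positive on $e^{nW}$.*

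These licenses give the right incentives, but their profits can be very small. A moderately larger audit also pays clearly compliant providers almost the whole market cap.

**Proposition 4.3.** *Fix $\gamma\in(0,1)$. For every checklist and every $0<\varepsilon\le\gamma$, one license with $O(\log^2(1/\varepsilon))$ samples achieves $\varepsilon$-PMO and has expected value at least $R-\gamma$ whenever $\min_is_i(P)\ge\gamma$. The implied constant depends on $m,\gamma,C,R$.*

**Connection to hypothesis testing:** If $\phi$ is obedient, then $\phi/R$ is a test of level $\alpha=C/R$ for the hypothesis $\min_is_i\le0$. Lehmann (1952) showed that hypotheses of this form can lack nontrivial unbiased tests. Theorem 3.3 quantifies the obstruction. For two independent criteria and any $\alpha\in(0,1)$, the least sample size at which a level-$\alpha$ test has power above $\alpha$ on all alternatives with margin $\varepsilon$ is $(\sqrt2/\pi+o(1))\log(1/\varepsilon)$.

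**Connection to threshold degree:** The threshold degree $\deg_\pm$ of a Boolean function is the least degree of a polynomial that is positive on its true inputs and negative on its false ones. Let $\mathrm{MAJ}_N\wedge\mathrm{MAJ}_N$ be the conjunction of majorities on two disjoint blocks of $N$ bits.

**Corollary 4.4.** $\deg_\pm(\mathrm{MAJ}_N\wedge\mathrm{MAJ}_N)=\big(\sqrt2/\pi+o(1)\big)\log N$.

## 5 Examples

We apply Theorem 3.3 to the two kinds of regulation in the experiments of Singh et al. (2026). In both, $0<\tau<1$.

**Worst-group accuracy.** Accuracy above $\tau$ on each of $g$ groups is the checklist $h_j=\mathbf 1\{\text{group}=j\}(\mathbf 1\{\text{correct}\}-\tau)$. The criteria are independent, so $d=g$. For the four Waterbirds groups, a single license needs $\Theta(\log(1/\varepsilon))$ samples. An audit of any fixed size $n\ge2$ needs $\Theta(\log^4(1/\varepsilon))$ licenses.

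**Demographic parity.** Let the evidence be one binary prediction $Y_j$ for each of $g$ groups, and require $|\mathbb EY_i-\mathbb EY_j|<\tau$ for all pairs. The order is $g-1$, attained when one rate exceeds all the others by $\tau$. For two groups, let $X_1,X_2$ be independent copies of $Y_1-Y_2$. For small $\lambda>0$, the license $C+\lambda(\tau^2-X_1X_2)$ achieves PMO, although the requirement is not credal. For three or more groups, no finite menu with a bounded audit achieves PMO.

## 6 Related Work

We compare our results with work on statistical contracts, unbiased tests, threshold degree and amoebas.

**Statistical contracts.** The license model goes back to Bates et al. (2022), and Chugg et al. (2026) study statistical contracts with several agents. PMO and its credal characterisation are due to Singh et al. (2026). That repeated samples can evade convexity obstructions is known in elicitation (Casalaina-Martin et al., 2017) and in sequential testing (Ramdas, 2026). Menu size is a standard complexity measure for auctions (Hart and Nisan, 2019). Chiesa and Gur (2018) trade proof length against sample size in distribution testing with bounded error.

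**Unbiased tests.** McCormack (2025) identifies unbiased multinomial tests with separating polynomials, and shows that they fail to exist for polytope nulls with an interior corner. It is also classical that a quadrant is not a finite union of sets $\{F>0\}$ (see Andradas et al., 1996). These statements are qualitative. We know of no earlier quantitative trade-off for $k>1$.

**Threshold degree.** Minsky and Papert (1969) proved that $\deg_\pm(\mathrm{MAJ}_N\wedge\mathrm{MAJ}_N)$ is unbounded. Beigel et al. (1995) proved the upper bound $O(\log N)$. O'Donnell and Servedio (2003) proved the lower bound $\Omega(\log N/\log\log N)$, and Sherstov (2009) improved it to $\Omega(\log N)$. The order of growth for $k=1$ in Theorem 3.3 is essentially contained in these works. Sherstov's argument reduces the problem to rational approximation at the cost of a constant factor. The volume law loses no constant in dimension two, and it applies to attracted sets of arbitrary shape, as menus require.

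**Amoebas and Harnack curves.** Mikhalkin and Rullgård (2001) showed that Harnack curves are the equality cases of Theorem 2.1. The link between their amoebas, the signs of $F(\pm z,\pm w)$ and the Monge–Ampère equation is familiar in that literature. Proposition 4.2 uses the rational Harnack curves parametrised by Kenyon and Okounkov (2006, Proposition 4), together with the conformal method of Jörgens (1954). Our proof of the volume law for $d\ge3$ borrows the idea of covering by Macbeath regions (Ewald et al., 1970).

## 7 Discussion

Theorem 3.3 shows that a non-credal checklist can be enforced with exact deterrence and exponentially small exclusion, and that no finite menu improves on the stated rate. Two assumptions matter.

First, the evidence is i.i.d. A provider who draws one non-compliant model at random and uses it throughout remains deterred, but strategic switching during the audit is not covered. Sampling with replacement from a committed log of outputs restores the assumption, with the log's empirical distribution as the type.

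Second, the audit size is bounded. Without a bound, a Bernoulli factory (Keane and O'Brien, 1994) produces independent signs with means $\max(s_i,0)/2$, and their product yields one license that achieves PMO.

We have not found the exact constant for $d\ge3$, or how the constants depend on the length of the checklist. It would also be useful to know the trade-off when entry requires a prescribed minimum profit.

# Appendix

## A Proof of Theorem 3.3

We use Theorem 3.4 and Propositions 4.1 and 4.2, which are proved independently in Appendices B–D. Write $L=\log(1/\varepsilon)$.

**First Part: order at most one.** Among the coordinates that vanish somewhere on $O$, keep one from each class of functions that are proportional on the affine hull of $K$. Call the resulting index set $J$. The proportionality factors are positive, because some provider complies.

Fix $i\in J$ and let $X_i=\overline K\cap\{y_i=0\}$, a convex set. The set $X_i\cap O$ is nonempty and closed. Since $d\le1$, every coordinate not proportional to $y_i$ is positive on it, so it is also open in $X_i$. Hence $X_i\subset O$, and the other coordinates in $J$ are positive on $X_i$.

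Join a compliant slack vector to a non-compliant $y\in K$ by a segment. The first non-compliant point lies in $O$, so some coordinate in $J$ is nonpositive at $y$. If two were, then at the later of their zeros on the segment one would vanish while the other was nonpositive, which we have just excluded. Thus $\prod_{i\in J}y_i$ is positive exactly on the compliant part of $K$. Apply (P2).

**Second Part: impossibility.** Let $y^*\in O$ have rank $d$ and lie in the relative interior of $K$, and put $I=I(y^*)$. Project the direction space of $K$ onto the coordinates in $I$. The image has dimension $d$. Its nonnegative vectors form a pointed polyhedral cone, which contains a strictly positive vector because some provider complies.

Take a chain of faces of this cone of dimensions $1,\dots,d$. Choose a relative interior point of each face and lift these points to directions $v^1,\dots,v^d$ of $K$. They are nonnegative on $I$, and the sets $I_j=\{i\in I:v^j_i>0\}$ satisfy

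$$\emptyset=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_d=I.$$

For $t$ in a small simplex around $0\in\mathbb R^d$, the point $y^*+\sum_jt_jv^j$ lies in $K$. Choose a type for each vertex of the simplex and mix these types with barycentric weights. This gives an affine family $P_t$ with $s(P_t)=y^*+\sum_jt_jv^j$.

For a small fixed $\delta>0$, consider the $t$ with $0<t_1\le\delta$ and $0<t_{j+1}\le\delta t_j$. All slacks of $P_t$ are then at least $\delta t_d$. If $\sigma$ has its first negative sign at position $j$, then $P_{\sigma t}$ fails every criterion in $I_j\setminus I_{j-1}$.

Impose also $\delta t_d\ge\varepsilon$. In logarithmic coordinates, these $t$ form a simplex of volume $(L-L_0)^d/d!$ whenever $L>L_0:=(d+1)\log(1/\delta)$. Suppose $k$ licenses achieve $\varepsilon$-PMO, and let $F_1,\dots,F_k$ be their profit polynomials from (P1). A nonzero polynomial vanishes only on a null set, so the sets $\mathcal A(F_l)$ cover almost all of the simplex. Theorem 3.4 gives

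$$L\le\kappa_d^{1/d}\,n\,k^{1/d}+L_0.$$

This proves the upper bound in part 2.

**Second Part: construction.** We first show that the vectors $\log y$, for compliant $y\in K$, lie within a bounded distance of finitely many subspaces of dimension at most $d$.

By compactness there is $\gamma>0$ such that, for each $y\in O$, the set $\{i:y_i<\gamma\}$ is contained in $I(y')$ for some $y'\in O$. For compliant $y$, list this set in order of increasing $y_i$. Select each coordinate that is not a linear combination of earlier ones on the affine hull of $K$. At most $d$ coordinates are selected, and the first is always among them.

An unselected $y_i$ is a combination of previously selected coordinates, with coefficients from a finite list. Hence $y_j\le y_i\le O(1)\,y_j$, where $j$ is the last index selected before $i$. So, up to a bounded error, $\log y$ is constant on each of at most $d$ blocks of indices and is zero elsewhere.

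It follows that the vectors $\log y$ in $[-L,0]^m$ are covered by at most $c'(1+L/n)^d$ cubes of side $cn$, where $c$ comes from Proposition 4.1 and $c'$ depends only on the checklist. Each cube needs one license. If $k\ge2^dc'$, we may take $L=\frac12n(k/c')^{1/d}$. For smaller $k$, the single cube $[-cn,0]^m$ gives $L=cn$. This proves the lower bound in part 2.

**Third Part: two independent criteria.** There is an affine family with $s(P_t)=t$ on some square $[-\delta,\delta]^2$. The impossibility argument now applies to all $t\in[\varepsilon,\delta]^2$ and gives

$$L\le\frac\pi{\sqrt2}\,n\sqrt k+\log(1/\delta).$$

For the converse we may assume that $n$ is even. Fix $\beta\in(0,1)$ and $k_0$. Rescaling the variables of an obedient polynomial translates its positive set in logarithmic coordinates.

If $k\le k_0$, take $L=\beta\pi n\sqrt{k/2}$ and cut $[-L,0]^2$ into $k$ equal strips. Each strip is a translate of $nW_k$ for a fixed rectangle $W_k$ of area $\beta^2\pi^2/2$. If $k>k_0$, use $\lfloor\sqrt k\rfloor^2$ squares of side $\beta\pi n/\sqrt2$. Only finitely many shapes occur, so Proposition 4.2 applies to all of them once $n$ is large. Let $\beta\to1$ and $k_0\to\infty$. ∎

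**Regularity is generic.** Subtract a threshold vector $\tau$ from the scores. For an index set $I$, let $Q_I=\{q\ge0:q_i=0\text{ for }i\in I\}$. The criteria in $I$ can bind together exactly when $\tau\in\overline K-Q_I$. The relative interior of this convex set is $\operatorname{ri}K-\operatorname{ri}Q_I$, and its relative boundary is null. For almost every $\tau$, therefore, every binding set also occurs in the relative interior of $K$.

## B Proof of Theorem 3.4

Throughout, $\lesssim$ hides constants depending only on $d$. We use induction on $d$. For $d\ge3$ we cover $\mathbb R^d$ by regions on which $F$ can be replaced by a short truncation. On each region the truncation is either degenerate or can be handled by slicing.

**Changes of basis.** For $U\in GL_d(\mathbb Z)$, the relation $G(e^\zeta)=F(e^{U\zeta})$ defines a real Laurent polynomial with $|\operatorname{New}(G)|=|\operatorname{New}(F)|$. The points $\sigma e^x$ are the points $e^{x+i\pi\beta}$ with $\beta\in(\mathbb Z/2)^d$, and $U$ permutes the nonzero $\beta$. Hence $\mathcal A(G)=U^{-1}\mathcal A(F)$.

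On $\mathcal A(F)$, the product of the four values $F(\pm e^{x_1},\pm e^{x_2},e^{x_3},\dots,e^{x_d})$ is negative. If $|\operatorname{New}(F)|=0$, a change of basis gives $F=z_1^aG(z_2,\dots,z_d)$, for which this product is nonnegative. Thus

$$|\operatorname{New}(F)|=0\quad\Longrightarrow\quad\mathcal A(F)=\emptyset.\tag{1}$$

**The case $d=2$.** Suppose $x$ is outside the amoeba. The winding number $\nu$ of $\theta\mapsto F(e^{x_1+i\theta},w)$ is the same for all $w$ with $|w|=e^{x_2}$. For $w=\pm e^{x_2}$, conjugation symmetry shows that the argument changes by $\pi\nu$ over $0\le\theta\le\pi$. So $F(e^{x_1},w)F(-e^{x_1},w)$ has sign $(-1)^\nu$ for both choices of $w$, and the product of the four values is positive. Hence $\mathcal A(F)$ lies in the amoeba, and Theorem 2.1 applies.

**Set-up for $d\ge3$.** Assume the theorem in dimension $d-1$, and let $|\operatorname{New}(F)|>0$. Put

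$$u(x)=\log\max_{\theta\in\mathbb R^d}|F(e^{x+i\theta})|.$$

This function is convex by the three-lines theorem. By Cauchy's estimates, it differs from the support function of $\operatorname{New}(F)$ by a bounded amount. For $H\ge1$ define

$$M_H(x)=\{v:u(x+v)+u(x-v)-2u(x)\le H\}.$$

This is a symmetric convex body, and $M_H(x)\subset M_{2H}(x)\subset2M_H(x)$. If $p$ is a subgradient of $u$ at $x$, then

$$\delta(v):=u(x+v)-u(x)-\langle p,v\rangle$$

is convex, is nonnegative everywhere, and is at most $H$ on $M_H(x)$.

**Claim 1:** *If $y\in x+\frac18M_H(x)$, then $\frac14M_H(x)\subset M_H(y)\subset4M_H(x)$.*

*Proof.* If $y-x$ and $v$ both lie in $\frac12M_H(x)$, then

$$u(y+v)+u(y-v)-2u(y)\le\delta(y-x+v)+\delta(y-x-v)\le2H.$$

Hence $M_H(x)\subset4M_H(y)$. Under the hypothesis of the claim this gives $x-y\in\frac12M_H(y)$, so we may exchange $x$ and $y$. ∎

**Claim 2:** $\displaystyle\int_{\mathbb R^d}\frac{dx}{|M_H(x)|^2}\lesssim H^{-d}\,|\operatorname{New}(F)|$.

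*Proof.* Let

$$Q(x)=\{q:u(y)\ge u(x)+\langle q,y-x\rangle-H\text{ for all }y\}.$$

This is a compact convex subset of $\operatorname{New}(F)$. Its support function at $v$ is $\inf_{t>0}(u(x+tv)-u(x)+H)/t$ (Rockafellar, 1970, §23). Treating $t\le1$ and $t\ge1$ separately gives $(\delta(tv)+H)/t\ge\min\{H,\delta(v)\}$. Therefore

$$\max_{q,q'\in Q(x)}\langle q-q',v\rangle\ge\min\{H,\ \delta(v)+\delta(-v)\}.$$

So $v\in M_H(x)$ whenever the left side is less than $H$. In particular $Q(x)$ has interior, since $M_H(x)$ is bounded.

By John's theorem, $q_0+\mathcal E\subset Q(x)\subset q_0+d\mathcal E$ for some $q_0$ and some centred ellipsoid $\mathcal E$. Its polar then satisfies $\frac H{2d}\mathcal E^\circ\subset M_H(x)$, so $|\mathcal E|\,|M_H(x)|\gtrsim H^d$.

Let $S(q)=\{y:q\in Q(y)\}$. This is the set on which $u-\langle q,\cdot\rangle$ is within $H$ of its infimum, so it has positive measure if it is nonempty. Take $q\in q_0+\frac12\mathcal E$, $y\in S(q)$ and $q'\in Q(x)$. Adding the two defining inequalities gives $\langle q'-q,y-x\rangle\le2H$. Since $Q(x)-q\supset\frac12\mathcal E$, we obtain $y-x\in4H\mathcal E^\circ\subset8d\,M_H(x)$. Thus $|S(q)|\lesssim|M_H(x)|$ for these $q$, and

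$$\frac{H^d}{|M_H(x)|^2}\lesssim\frac{|\mathcal E|}{|M_H(x)|}\lesssim\int_{Q(x)}\frac{dq}{|S(q)|}.$$

By Tonelli's theorem, the integral of the right side over $x$ is at most $|\operatorname{New}(F)|$. ∎

**Claim 3** (a Cartan estimate)**:** *For each $\rho>0$ there are $c,c'>0$, depending only on $\rho$ and $d$, with the following property. Let $f$ be holomorphic with $|f|\le1$ on $\{|\operatorname{Re}\zeta_j|<2\text{ for all }j\}$, and let $|f(i\theta)|\ge e^{-H}$ for some $\theta\in[-\rho,\rho]^d$. Then for all $t\ge1$,*

$$\big|\{y\in[-1,1]^d:|f(y)|<e^{-t^dH}\}\big|\le c'e^{-ct}.$$

*Proof.* In one variable, the Riesz representation gives $-\log|f|=\psi+\sum_l\mathcal G(\cdot,w_l)$. Here $\psi\ge0$ is harmonic, $\mathcal G$ is the Green function of the strip, and the $w_l$ are the zeros of $f$. For $y\in[-1,1]$, Harnack's inequality and the logarithmic singularity of $\mathcal G$ give

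$$\psi(y)\le c_0\psi(i\theta),\qquad\mathcal G(y,w)\le c_0\,\mathcal G(i\theta,w)\Big(1+\log^+\frac1{|y-w|}\Big),$$

with $c_0=c_0(\rho)$. Hence $-\log|f(y)|\le c_0H(1+\Lambda(y))$, where $\Lambda(y)=\int\log^+|y-w|^{-1}\,d\nu(w)$ for a measure $\nu$ of mass at most one. By Jensen's inequality, $\int_{-1}^1e^{\Lambda/2}\,dy$ is bounded by an absolute constant. Markov's inequality proves the one-variable case.

In $d$ variables, replace the coordinates $i\theta_j$ by $y_j$ one at a time. Apply the one-variable case with $H,tH,\dots,t^{d-1}H$ and use Fubini's theorem. ∎

Let $H(x)$ be the least $H\in\{1,2,4,\dots\}$ for which $M_H(x)$ contains $d$ linearly independent integer vectors.

**Claim 4:** *There is $\eta=\eta(d)\in(0,\frac18]$ such that, with $H=H(x)$ and $M=M_H(x)$,*

$$|\mathcal A(F)\cap(x+17\eta M)|\lesssim\frac{H^{d-1}\log^{d^2}(2H)}{|M|}.$$

*Proof. Step 1: reduction to a box.* Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of $M$ with respect to $\mathbb Z^d$. Then $\lambda_d\le1$. If $H>1$, then also $\lambda_d>\frac12$, because $\frac12M\subset M_{H/2}(x)$.

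By Mahler's basis lemma, $\mathbb Z^d$ has a basis whose $j$th vector lies in $d\lambda_jM$. By Minkowski's second theorem, $\lambda_1\cdots\lambda_d|M|\le2^d$ (see Cassels, 1959, for both). After a change of basis, this basis is the standard one. Put

$$b_j=\frac1{2d^2\lambda_j},\qquad B=\prod_j[-b_j,b_j].$$

Then $2B\subset M$ and $|M|\lesssim|B|$. For $v\in M$, the cone from $v$ over the section of $B$ by the $j$th coordinate hyperplane lies in $M$, so $|v_j|\lesssim b_j$. We can therefore choose $\eta(d)$ with $17\eta M\subset B$. Note that $b_1\ge\dots\ge b_d\ge1/(2d^2)$, and that $b_d\le1$ if $H>1$.

*Step 2: truncation.* Let $p$ be a subgradient of $u$ at $x$, and write

$$f(\zeta)=F(e^{x+\zeta})\,e^{-u(x)-\langle p,\zeta\rangle-H}=\sum_a\gamma_ae^{\langle a-p,\zeta\rangle}.$$

Then $|f|\le1$ for $\operatorname{Re}\zeta\in2B$, the maximum of $|f|$ on $\operatorname{Re}\zeta=0$ is $e^{-H}$, and $|f|$ is $2\pi i$-periodic in each variable.

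Put $\|q\|=\sum_jb_j|q_j|$. Cauchy's estimates give $|\gamma_a|\le e^{-2\|a-p\|}$. For $\operatorname{Re}\zeta\in B$, the terms with $\|a-p\|>T$ thus have total modulus at most

$$e^{-T/2}\sum_{a\in\mathbb Z^d}e^{-\|a-p\|/2}\lesssim e^{-T/2}.\tag{2}$$

Take $t=c_3\log(2+b_1)$ and $T=c_4t^dH$, with $c_3,c_4$ large in terms of $d$. For each $\beta\in\{0,1\}^d$, apply Claim 3 with $\rho=2\pi d^2$ to $\zeta\mapsto f(b\zeta+i\pi\beta)$. We find that $|f(v+i\pi\beta)|\ge e^{-t^dH}$ for all $\beta$ and all $v\in B$ outside a set of measure

$$\lesssim(2+b_1)^{-2d}|B|\lesssim1/|M|.$$

For large $c_4$, the bound (2) is smaller than $e^{-t^dH}$. Let $G$ consist of the terms of $F$ with $\|a-p\|\le T$. Outside the exceptional set, $F$ and $G$ have the same sign at all the points $\sigma e^{x+v}$. It remains to bound $|\mathcal A(G)\cap(x+B)|$.

*Step 3: degeneracy or slicing.* If $b_1>2T$, all exponents of $G$ have the same first coordinate, and $\mathcal A(G)=\emptyset$ by (1).

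Otherwise $b_1\lesssim H\log^d(2+b_1)$. This gives $b_1\lesssim H^2$ and $T\lesssim H\log^d(2H)$. Moreover $b_d\lesssim1$: for $H>1$ this was noted in Step 1, and for $H=1$ it follows from $b_d\le b_1\lesssim1$.

Fix a positive value of the last variable of $G$. The resulting Laurent polynomial $G'$ in $d-1$ variables has its exponents in a box of volume $\prod_{j<d}(2T/b_j)$. The corresponding slice of $\mathcal A(G)$ lies in $\mathcal A(G')$. By the induction hypothesis,

$$|\mathcal A(G)\cap(x+B)|\lesssim b_d\,\frac{T^{d-1}}{b_1\cdots b_{d-1}}\lesssim\frac{T^{d-1}b_d^2}{|B|}\lesssim\frac{H^{d-1}\log^{d^2}(2H)}{|M|}.\qquad∎$$

### Completing the Proof of Theorem 3.4

Fix $H$. Choose a maximal family of points $x_l$ with $H(x_l)=H$ such that the sets $x_l+\eta M_H(x_l)$ are disjoint. The family is countable.

If $H(x)=H$, then $x+\eta M_H(x)$ meets one of these sets. Applying Claim 1 twice at a common point gives $M_H(x)\subset16M_H(x_l)$, so $x\in x_l+17\eta M_H(x_l)$. Disjointness and Claims 1 and 2 give

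$$\sum_l\frac1{|M_H(x_l)|}\lesssim\int\frac{dx}{|M_H(x)|^2}\lesssim H^{-d}|\operatorname{New}(F)|.$$

We now apply Claim 4 and sum over $H$:

$$|\mathcal A(F)|\lesssim|\operatorname{New}(F)|\sum_{H=1,2,4,\dots}\frac{\log^{d^2}(2H)}H\lesssim|\operatorname{New}(F)|.\qquad∎$$

## C Proof of Proposition 4.1

By rescaling the variables, it suffices to treat one cube of the required side. Fix an integer $q$ with $16^q>m$.

For $2\le n<4qm$, use $1-\sum_i(y_i-1)^2$. It is obedient, and it is positive on a fixed neighbourhood of $(1,\dots,1)$.

For $n\ge4qm$, put $J=\lfloor n/(2qm)\rfloor\ge2$ and

$$p(t)=\prod_{j=0}^{J-1}(t+e^{-j}),\qquad F(y)=\prod_{i=1}^mp(y_i)^{2q}\cdot\Big(1-\sum_{i=1}^m\frac{p(-y_i)^{2q}}{p(y_i)^{2q}}\Big).\tag{3}$$

This is a polynomial of degree at most $n$. For $t\le0$ we have $|p(-t)|\ge|p(t)|$, so $F$ is obedient, by continuity at the zeros of $p$.

For $t>0$, the ratio $|p(-t)/p(t)|$ equals $\prod_j\tanh(\frac12|\log t+j|)$. If $t\in[e^{1-J},1]$, one factor is at most $\tanh\frac14<\frac14$. Hence $F>0$ on $[e^{1-J},1]^m$, and $J-1\ge n/(6qm)$. ∎

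## D Proof of Proposition 4.2

Let $\mathbb H$ be the upper half-plane. We first turn rational Harnack curves into obedient polynomials, and then choose their shape.

**Lemma D.1.** *Let $A,B,D$ be real polynomials of degree $r\ge1$ whose roots lie, respectively, in three disjoint compact real intervals. Put*

$$\Phi(t)=\big(\log|A(t)/D(t)|^2,\ \log|B(t)/D(t)|^2\big),\qquad t\in\mathbb H.$$

*For every compact $W'\subset\Phi(\mathbb H)$, some obedient polynomial of degree at most $2r$ is positive on $e^{W'}$.*

*Proof. Step 1: $\Phi$ is an injective local diffeomorphism.* Suppose $\Phi(t)=\Phi(t')$ with $t\ne t'$. Then $\psi(s)=\log|t-s|-\log|t'-s|$ has the same average $\mu$ over the roots of $A$, of $B$ and of $D$. So it takes the value $\mu$ in each of the three intervals. But $|t-s|^2-e^{2\mu}|t'-s|^2$ is a nonzero polynomial of degree at most two in the real variable $s$, a contradiction. The same argument with $\psi(s)=\operatorname{Re}(v/(t-s))$ shows that the derivative of $\Phi$ in a direction $v\ne0$ cannot vanish.

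*Step 2: an obedient polynomial.* Let

$$G(z,w)=-\operatorname{Res}_t\big(A^2-zD^2,\ B^2-wD^2\big),$$

where both polynomials have formal degree $2r$. Up to sign, the resultant is the determinant of the $2r\times2r$ Bézout matrix. That matrix is bilinear and alternating in the two polynomials, so its entries are affine in $(z,w)$. Thus $\deg G\le2r$.

When the leading coefficient $\lambda$ of $A^2-zD^2$ is nonzero,

$$G(z,w)=-\lambda^{2r}\prod_{t:\,A(t)^2=zD(t)^2}\big(B(t)^2-wD(t)^2\big).\tag{4}$$

Since $D\ne0$ at these roots, $G$ is not identically zero. For $z<0$ there are no real roots, so the factors come in conjugate pairs and $G\le0$. The same holds for $w<0$ by symmetry. By continuity, $G$ is obedient.

*Step 3: its sign on the image.* Take $(z,w)\in e^{\Phi(\mathbb H)}$ with $G(z,w)\ne0$. Assume also that $\sqrt z$ is not the modulus of a critical value of $A/D$, or of its value at infinity. Such points are dense in the open set $e^{\Phi(\mathbb H)}$.

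The set $\Gamma=\{t:\operatorname{Im}t\ge0,\ |A(t)/D(t)|^2=z\}$ is a compact one-dimensional manifold. Its boundary consists of the real roots in (4), which are simple. On $\Gamma$, consider the function $|B/D|^2-w$. It has no zero on the boundary, because $G(z,w)\ne0$. By Step 1 it has exactly one interior zero, where it changes sign.

This function is therefore negative at an odd number of boundary points, and (4) gives $G(z,w)>0$. By density, $G\ge0$ on $e^{\Phi(\mathbb H)}$.

*Step 4: strict positivity.* For all small $v\in\mathbb R^2$, the polynomial $y\mapsto G(e^vy)$ is obedient and is nonnegative on $e^{W'}$. At each point of $e^{W'}$, one of these polynomials is positive. By compactness, a finite sum of them is positive on all of $e^{W'}$. ∎

### Completing the Proof of Proposition 4.2

Let $T$ be the open triangle with vertices $(0,0),(\pi,0),(0,\pi)$, so that $|T|=|\Omega|$. We use the following consequence of Brenier (1991) and Caffarelli (1992a, 1992b). For bounded convex plane domains $\Omega,T$ of equal area, there is a smooth convex function $N$ on $\Omega$ with $\det\nabla^2N=1$, whose gradient $p=\nabla N$ extends to a homeomorphism $\overline\Omega\to\overline T$.

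Put

$$f_1=x_1+ip_2,\qquad f_2=x_2-ip_1,\qquad\zeta=f_1+if_2=(x_1+p_1)+i(x_2+p_2).$$

By convexity of $N$, the map $\zeta$ is injective on $\overline\Omega$ and is an orientation-preserving diffeomorphism on $\Omega$. Its image is a Jordan domain. Moreover,

$$df_1\wedge df_2=\big(1-\det\nabla^2N+i(N_{21}-N_{12})\big)\,dx_1\wedge dx_2=0.$$

Hence $df_j\wedge d\zeta=0$, so $f_1$ and $f_2$ are holomorphic functions of $\zeta$.

Parametrise $\zeta(\Omega)$ conformally by $t\in\mathbb H$. By Carathéodory's theorem, this parametrisation extends to a homeomorphism of the closures. Normalise it so that $t=\infty$ corresponds to $p=(0,0)$. Then $t\mapsto x(t)$ is a homeomorphism from $\mathbb H$ to $\Omega$. As $s$ runs through $\mathbb R$, the point $p(s)$ goes once counterclockwise around $\partial T$.

The three edges of $T$ correspond to three consecutive real intervals. These intervals carry the atomless probability measures

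$$\mu_1=\frac{dp_1}\pi,\qquad\mu_2=\frac{dp_2}\pi=-\frac{dp_1}\pi,\qquad\mu_3=-\frac{dp_2}\pi.$$

Let $\ell_t(s)=\log|(t-s)/(i-s)|$, which is continuous on $\mathbb R\cup\{\infty\}$. The Schwarz integral formula, integrated by parts, reads

$$\operatorname{Re}f_j(t)-\operatorname{Re}f_j(i)=-\frac1\pi\int\ell_t(s)\,d\big(\operatorname{Im}f_j(s)\big).$$

Therefore

$$x_1(t)-x_1(i)=\int\ell_t\,d(\mu_3-\mu_2),\qquad x_2(t)-x_2(i)=\int\ell_t\,d(\mu_1-\mu_2).$$

Let $n=2r$. Take the roots of $A$, $B$ and $D$ to be the $j/(r+1)$ quantiles, $1\le j\le r$, of $\mu_3$, $\mu_1$ and $\mu_2$ respectively. They lie in three disjoint compact intervals. Choose the leading coefficients so that $\Phi(i)=n\,x(i)$.

The empirical measures of the roots converge weakly to these three measures, so $\Phi/n\to x$ locally uniformly on $\mathbb H$. Thus $(\Phi/n)\circ x^{-1}$ converges locally uniformly to the identity on $\Omega$. By Brouwer's fixed point theorem, its image contains $W$ for large $n$. Apply Lemma D.1 with $W'=nW$. ∎

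## E Proof of Proposition 4.3

Let $\gamma'=\frac12\min\{\gamma,C,R-C\}$, and use (3) with $J=1+\lceil\log(1/\varepsilon)\rceil$. The absolute values of the coefficients of $F$ sum to at most $e^{O(J)}$, and $F\ge e^{-O(J^2)}$ on $[\varepsilon,1]^m$.

As in (P2), there is thus a statistic $X$ of $O(J)$ samples with $|X|\le\gamma'$ and the following properties. Its mean is nonpositive for non-compliant providers. Its mean is at least $2\beta$ for providers with margin $\varepsilon$, where $e^{-O(J^2)}\le\beta\le\gamma'$.

Let $Y$ indicate that all $m$ empirical slacks exceed $\gamma/2$ in a sample of size $O(J^2)$. By Hoeffding's inequality, we can arrange that $\mathbb EY\le\beta/R$ for non-compliant providers and $\mathbb EY\ge1-\gamma'/R$ for providers with margin $\gamma$. Set

$$\phi=C-\beta+X+(R-C-\gamma')\,Y.$$

Then $0\le\phi\le R$. The profit is nonpositive for non-compliant providers, and is at least $\beta$ at margin $\varepsilon$. At margin $\gamma$ we have $\mathbb E\phi\ge R-2\gamma'\ge R-\gamma$. ∎

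## F Proof of Corollary 4.4

Encode the bits as $\pm1$. Let $u$ and $v$ be the two block sums, each reduced by one if $N$ is even. They are odd integers, and the function is true exactly when both are positive.

Proposition 4.2 gives an obedient polynomial of degree $(\sqrt2/\pi+o(1))\log N$ that is positive on $[1,N]^2$. Subtracting a small constant proves the upper bound.

For the lower bound, let $n$ be the threshold degree, let $N'$ be the largest odd integer below $N$, and put $L=\log N'$. Symmetrisation (Minsky and Papert, 1969) gives a polynomial $F(u,v)$ of degree at most $n$ with the correct strict sign at all odd pairs in $[-N',N']^2$. Let $G$ be the product of the four polynomials $F(\pm u,\pm v)$.

For real $(u,v)\in[1,N']^2$, round both coordinates down to odd integers $u',v'$. If $G$ has no zero on the path $(u,v)\to(u,v')\to(u',v')$, then $(\log u,\log v)\in\mathcal A(F)$.

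For all but finitely many $u$, the polynomial $G(u,\cdot)$ has at most $4n$ zeros. So at most $4n$ of the intervals $[j,j+2)$, with $j$ odd and positive, contain a zero. Their total logarithmic length is at most $\log(8n+1)$. The same holds for $G(\cdot,v')$. By Theorem 3.4,

$$L^2-2L\log(8n+1)\le|\mathcal A(F)|\le\frac{\pi^2n^2}2.$$

Hence $n\ge(\sqrt2/\pi)\log N-O(\log\log N)$. ∎
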